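# Limits of Planar Decomposition for Optimal Impulsive Control of Linearized Keplerian Relative Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant-plane method of Chernick and D'Amico bounds the delta-v of a six-dimensional relative orbit reconfiguration by projecting the reachable set onto three planes. This paper limits how far the method can be improved by better coordinates, more planes, or coupling between planes. The setting is linearized, unperturbed motion about a chief of any eccentricity $0\le e<1$, with Euclidean maneuver cost. The fixed control window must contain an apogee passage before its end, as every window of at least one orbit does. The planes may depend on the orbit and the window, but not on the target. First, for any $m$ planes, some target costs at least $1+cm^{-2/3}$ times its dominant-plane estimate. Second, even if arbitrary planar convex sets are coupled through unlimited auxiliary variables, a small relative error $\varepsilon$ requires at least $c\,\varepsilon^{-1/8}/\log(1/\varepsilon)$ sets, while $O(\varepsilon^{-1/2})$ three-dimensional cones suffice. The lower bound also holds for such cones, so no finite second-order cone program describes the reachable set exactly. The constants depend on the eccentricity and the window.

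## I. Introduction

Spacecraft that plan their own formation maneuvers have little propellant and little computing power. They would benefit from a compact description of the reachable set, prepared once for a given orbit and control window, that returns the minimum delta-v for any target. This paper asks whether such a description can be built from two-dimensional pieces.

Three kinds of planner bear on the question. Among closed-form methods, Chernick and D'Amico [1] project the reachable set onto three planes of relative orbit elements (ROE). The largest planar cost is a lower bound on the true cost, and they give a condition for equality. They leave optimal control of the remaining targets as future work. Hunter and D'Amico [2] carry the decomposition over to differential drag. Direct methods, such as that of Benedikter and Zavoli [3], solve a second-order cone program on a time grid. Indirect methods [4–6] iterate on a supporting hyperplane chosen for the particular target.

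Limits on such descriptions are studied in the theory of convex lifts. Auxiliary variables can be very powerful there: Ben-Tal and Nemirovski [7] approximate a disc with only $O(\log(1/\varepsilon))$ linear inequalities. Fawzi [8] proved that the $3\times3$ semidefinite cone has no exact second-order cone representation, and Averkov [9] and Saunderson [10] generalized his argument. Saunderson's criterion covers arbitrary three-dimensional cones. It then requires arbitrarily large sets of extreme rays in which every triple can be exposed, and it concerns exact representation only. Approximation bounds such as those of Braun et al. [11] concern growing dimension. The author knows of no earlier bound of either kind for an orbital reachable set.

This paper makes three contributions, all for unperturbed linearized motion and windows that contain an apogee passage before their end. First, it constructs a family of primer vectors with a flat maximum at apogee, for every eccentricity. Second, it bounds the accuracy of the dominant-plane estimate for any fixed list of planes. Third, it proves a polynomial lower bound for every target-independent description assembled from planar convex sets. The next section states these results precisely.

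## II. Problem Statement

The chief follows a Keplerian orbit of eccentricity $e\in[0,1)$ and period $P$. The deputy maneuvers during a window $T=[t_0,t_f]$ with $t_f>t_0$. The window is *admissible* if the chief passes apogee at some time in $[t_0,t_f)$. For $e=0$, the position at $t_0$ is designated as apogee, so every window is admissible.

Let $\Phi$ be the unperturbed state transition matrix, $\Gamma$ the control input matrix, and $B(t)=\Phi(t_f,t)\Gamma(t)$. As in [1], the cost of a pseudo-state $x\in\mathbb R^6$ is

$$
J(x)=\min\Big\{\sum_i|u_i| \;:\; x=\sum_iB(t_i)u_i,\ t_i\in T\Big\},\tag{1}
$$

where $|\cdot|$ is the Euclidean norm. The unit ball of $J$ is the reachable set

$$
K=S^*(1,T)=\operatorname{conv}\{B(t)u: t\in T,\ |u|\le1\}.
$$

Nothing below changes under an invertible linear change of state. The results therefore hold in Cartesian coordinates and in any nonsingular set of ROE.

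Given linear maps $\pi_1,\dots,\pi_m$ from $\mathbb R^6$ onto $\mathbb R^2$, the *dominant-plane estimate* is

$$
J_\pi(x)=\max_j\ \min\{c\ge0:\pi_jx\in c\,\pi_jK\}\ \le\ J(x).\tag{2}
$$

Reference [1] uses the planes of $(\delta a,\delta\lambda)$, $\delta\mathbf e$, and $\delta\mathbf i$.

**Theorem 1.** *Fix $e\in[0,1)$ and an admissible window. There is $c>0$ such that, for every $m\ge1$ and all $\pi_1,\dots,\pi_m$, some $x\ne0$ satisfies*

$$
J(x)\ge(1+c\,m^{-2/3})\,J_\pi(x).
$$

The estimate (2) treats the planes independently. To allow coupling, define a *planar model of size $m$* as a set

$$
\widehat K=\{x:\ \exists z,\ \ L_0(x,z)=0,\ \ L_j(x,z)\in C_j\ \ (j=1,\dots,m)\}.\tag{3}
$$

Here $z$ has any finite dimension, the maps $L_j$ are affine, and the $C_j\subset\mathbb R^3$ are arbitrary convex cones. A planar convex set of any shape counts as one cone, namely the cone over it. A linear inequality also counts as one cone, as does a three-dimensional second-order, exponential, or power cone.

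The model has *accuracy* $\varepsilon$ if $K\subset\widehat K\subset(1+\varepsilon)K$. Inner approximations are included by rescaling. Let $m(\varepsilon)$ be the smallest size of a model with accuracy $\varepsilon$.

**Theorem 2.** *Fix $e\in[0,1)$ and an admissible window. There are $c,C,\varepsilon_0>0$ such that*

$$
\frac{c\,\varepsilon^{-1/8}}{\log(1/\varepsilon)}\ \le\ m(\varepsilon)\ \le\ C\varepsilon^{-1/2}\qquad(0<\varepsilon\le\varepsilon_0).
$$

*In particular, $K$ has no exact planar model.*

It follows that no program that minimizes a linear objective under constraints of the form (3) has value $J(x)$ for all $x$. Otherwise, bounding its objective by $1+\varepsilon$ would give models of one fixed size and every accuracy.

Below, the constants $c$ and $C$ and those implied by $O(\cdot)$ depend only on $e$ and the window.

## III. Background

### A. Primer Vectors and the Reachable Set

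Choose units in which the gravitational parameter and the apogee radius equal one. Put $t=0$ at the first apogee passage in the window, so that $-P<t_0\le0<t_f$. Express maneuvers in the inertial basis $o_r,o_t,o_n$ that agrees with the radial, along-track, and normal (RTN) basis at $t=0$.

Each $\lambda\in\mathbb R^6$ defines a *primer* $p_\lambda(t)=B(t)^{\mathsf T}\lambda$. By the adjoint equations [12], the map $\lambda\mapsto p_\lambda$ is an isomorphism onto the solutions of

$$
\ddot p=G(t)p,\qquad G=(3\hat r\hat r^{\mathsf T}-I_3)/r^3,\tag{4}
$$

where $r\hat r$ is the chief's position. The support function of $K$ is

$$
h(\lambda)=\max_{x\in K}\lambda\cdot x=\max_{t\in T}|p_\lambda(t)|.
$$

For a primer $p$, write $f=1-|p|^2$. Equation (4) gives

$$
f'=-2p\cdot\dot p,\qquad f''=-2(|\dot p|^2+p\cdot Gp),\qquad f'''=-2(4\dot p\cdot Gp+p\cdot\dot Gp).\tag{5}
$$

### B. Periodic and Drifting Primers

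Let $\psi$ be the true anomaly measured from apogee, and set

$$
\kappa=1-e,\qquad k=1-e\cos\psi .
$$

Then $r=\kappa/k$ and $\dot\psi(0)=\sqrt\kappa$. The chief's velocity satisfies $v(0)=\sqrt\kappa\,o_t$.

The velocity gradient of a first integral of Keplerian motion is a primer. Taking linear combinations of the Gauss variational equations for the angular momentum and the eccentricity vector gives four periodic primers. In rotating RTN components they are

$$
\Big(0,\frac1k,0\Big),\quad\Big(\sin\psi,\frac{1+k}{k}\cos\psi,0\Big),\quad\Big(0,0,\frac{\sin\psi}k\Big),\quad\Big(0,0,\frac{\cos\psi}k\Big).\tag{6}
$$

Equation (4) is also the variational equation of the orbit. Every primer is therefore the derivative of position along a family of Keplerian orbits. The derivative of energy along that family is

$$
\mathcal E(p)=\sqrt\kappa\,o_t\cdot\dot p(0)+o_r\cdot p(0).
$$

Differentiating the periodicity condition along the family gives, for integers $j$,

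$$
p(t+jP)=p(t)-j\gamma\,v(t),\tag{7}
$$

where $\gamma$ is the derivative of the period. Since the period increases with energy, $\gamma$ is a fixed positive multiple of $\mathcal E(p)$.

## IV. Primer Vectors with a Flat Maximum

Periodic primers are the basis of the classical theory of transfers between neighboring orbits [13, 14]. This section selects a family of them on which both lower bounds rest. For $A\in[\kappa/8,\kappa/4]$, set

$$
\beta=\kappa-A(1+\kappa),\qquad D=\sqrt{\kappa(e+2\kappa A-\kappa A^2)},
$$

and combine the primers (6) into

$$
p=\Big(A\sin\psi,\ \frac{A(1+k)\cos\psi+\beta}{k},\ \frac{D\sin\psi}{k}\Big).\tag{8}
$$

Appendix A proves the identity

$$
1-|p|^2=\frac{(1-\cos\psi)^2}{k^2}\,\big[e+2\kappa A-2A^2(k+\kappa)\big].\tag{9}
$$

Since $k+\kappa\le2$, the bracket is at least $\kappa A>0$. Thus $f$ vanishes only at apogee, and it does so to exactly fourth order.

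The inertial initial conditions of (8) are $p(0)=o_t$ and $\dot p(0)=\omega$, where

$$
\omega=-\sqrt\kappa\,(1-A)\,o_r+\frac D{\sqrt\kappa}\,o_n,\qquad|\omega|^2=\kappa+e=1.
$$

Write $\omega(\theta)=\cos\theta\,o_r+\sin\theta\,o_n$. As $A$ varies, $\theta$ covers a compact interval $I\subset(\pi/2,\pi)$ of positive length. Denote the primer (8) by $p_\theta$, and its function $f$ by $f_\theta$.

The next lemma shows that nearby primers with $\mathcal E>0$ need to be checked only at the first apogee.

**Lemma 1.** *There are $t_*\in(0,t_f)$, $c_*>0$, and a neighborhood $\mathcal U$ of $\{p_\theta:\theta\in I\}$ such that every $p\in\mathcal U$ with $\mathcal E(p)>0$ satisfies:*

1. $f''''\ge c_*$ *on* $[-t_*,t_*]$;
2. $f(t)>\min\{0,\ \min_{|s|\le t_*}f(s)\}$ *for every $t\in T$ with $|t|>t_*$.*

*Proof.* At $t=0$, both $f_\theta''''$ and $p_\theta\cdot v$ are positive, uniformly in $\theta$. Choose $t_*<\min\{t_f,\ t_0+P,\ P/2\}$, $c_*$, and $\mathcal U$ so that $f''''\ge c_*$ and $p\cdot v\ge c_*$ on $[-t_*,t_*]$ for all $p\in\mathcal U$.

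Suppose $t=s+jP\in T$ with $|s|\le t_*$ and $j\ne0$. Then $j$ is positive and bounded. By (7),

$$
f(t)=f(s)+j\gamma\,\big(2p(s)\cdot v(s)-j\gamma|v(s)|^2\big).
$$

Here $\gamma>0$. Because $\mathcal E(p_\theta)=0$, shrinking $\mathcal U$ makes $\gamma$ small enough that $f(t)>f(s)$.

At times farther than $t_*$ from every multiple of $P$, Eq. (9) bounds $f_\theta$ away from zero. Shrinking $\mathcal U$ again gives $f>0$ at all such times in $T$. ∎

## V. Limits of the Dominant-Plane Estimate

This section proves Theorem 1. The flat maximum is split into two ordinary maxima, which produces a four-parameter family of two-burn targets. Any one plane can certify only a thin part of that family.

### A. Splitting the Maximum

Fix $\theta$, and vary the initial conditions of $p_\theta$ by $(q,\dot q)$. At apogee,

$$
G=3o_ro_r^{\mathsf T}-I_3,\qquad \dot G=3\sqrt\kappa\,(o_ro_t^{\mathsf T}+o_to_r^{\mathsf T}).
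$$

By (5), the differentials at $t=0$ are

$$
\begin{aligned}
df&=-2q_t, & df'&=-2(\dot q_t+\omega\cdot q),\\
df''&=-4(\omega\cdot\dot q-q_t), & df'''&=8(\dot q_t+\omega\cdot q)+12\sqrt\kappa\,(1-2A)\,q_r,\\
d\mathcal E&=\sqrt\kappa\,\dot q_t+q_r .
\end{aligned}
$$

Since $A\ne1/2$ and $\omega_n\ne0$, their span contains $q_t$, $q_r$, $q_n$, $\dot q_t$, and $\omega\cdot\dot q$. The five differentials are therefore independent.

The divided differences $f[t_1]$, $f[t_1,t_1]$, $f[t_1,t_1,t_2]$, and $f[t_1,t_1,t_2,t_2]$ are smooth in $(p,t_1,t_2)$. At $t_1=t_2=0$ they are the first four Taylor coefficients of $f$. For small $0<t_1<t_2$, the implicit function theorem thus gives a primer $p_{\lambda^*}\in\mathcal U$ for which all four vanish and $\mathcal E>0$.

The Hermite remainder formula and Lemma 1 give

$$
f(t)\ge\frac{c_*}{24}(t-t_1)^2(t-t_2)^2\qquad(|t|\le t_*),
$$

and $f>0$ on the rest of $T$. Hence $|p_{\lambda^*}|$ attains its maximum of one exactly at $t_1$ and $t_2$. Both maxima are interior and nondegenerate.

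If $t_1,t_2$ are small enough, the evaluation map

$$
\mu\mapsto(p_\mu(t_1),p_\mu(t_2))\tag{10}
$$

is invertible, because $p_\mu(t_1)$ and the difference quotient approximate the initial conditions of $p_\mu$.

### B. Counting Planes

For $\lambda$ near $\lambda^*$, the two local maxima of $|p_\lambda|$ have smooth locations $t_i(\lambda)$ and smooth values $h_i(\lambda)$, and $h=\max(h_1,h_2)$. The gradient of $h_i$ is $B(t_i)u_i$, where $u_i$ is the unit vector along $p_\lambda(t_i)$. The two gradients are independent because (10) is invertible.

Thus $h_1=h_2=1$ defines a four-dimensional manifold near $\lambda^*$. Let $\Lambda$ be a small patch of it on which the inverse of (10), taken at the times $t_i(\lambda)$, is uniformly bounded. For $\lambda\in\Lambda$, define the target

$$
x_\lambda=\tfrac12B(t_1)u_1+\tfrac12B(t_2)u_2 .
$$

It lies in $K$ and satisfies $\lambda\cdot x_\lambda=h(\lambda)=1$, so $J(x_\lambda)=1$.

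Suppose that $J\le(1+\varepsilon)J_\pi$ everywhere, with $0<\varepsilon\le1$. Planar duality gives

$$
J_\pi(x)=\max_j\max_{\mu\in\Sigma_j}\mu\cdot x,\qquad\Sigma_j=\{\mu\in\operatorname{range}\pi_j^{\mathsf T}:h(\mu)=1\}.
$$

For each $\lambda\in\Lambda$, some $\mu\in\bigcup_j\Sigma_j$ therefore has $\mu\cdot x_\lambda\ge1-\varepsilon$. Since $|p_\mu|\le1$,

$$
\sum_{i=1}^2|p_\mu(t_i)-u_i|^2\le2\sum_{i=1}^2\big(1-u_i\cdot p_\mu(t_i)\big)\le4\varepsilon .
$$

Inverting (10) gives $|\mu-\lambda|\le C\sqrt\varepsilon$.

Each $\Sigma_j$ is a convex planar curve inside the bounded set $\{h\le1\}$, so its length is bounded independently of $\pi_j$. Hence $O(m\varepsilon^{-1/2})$ balls of radius $O(\sqrt\varepsilon)$ cover $\Lambda$. A four-dimensional patch requires at least $c\varepsilon^{-2}$ such balls, so $m\ge c\varepsilon^{-3/2}$. The supposition therefore fails when $\varepsilon$ is a sufficiently small constant times $m^{-2/3}$. This proves Theorem 1. ∎

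## VI. Limits of General Planar Models

The covering argument fails when auxiliary variables are allowed, as the disc construction of [7] shows. This section gives a different method and then applies it to the primers of Sec. IV.

### A. General Methodology

The method has three steps, proved in Appendices B and C.

**Step 1. Convert the model into a matrix decomposition.** This is the factorization argument of Yannakakis [15] and of Gouveia, Parrilo, and Thomas [16].

**Lemma 2.** *Let $\widehat K$ be a planar model of size $m$. Take finitely many points $x_i\in\widehat K$ and affine functions $\ell_l$ that are nonnegative on $\widehat K$. Then the matrix $(\ell_l(x_i))$ is a sum of $m+1$ nonnegative matrices of rank at most three.*

**Step 2. Remove the dependence on the shapes of the planar sets.** Call a matrix *block-rank-one* if its entries have the form

$$
g_i\,g'_l\,\mathbf 1[\alpha_i=\alpha'_l],
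$$

with weights $g_i,g'_l\ge0$ and arbitrary labels $\alpha_i,\alpha'_l$.

**Lemma 3.** *A nonnegative matrix with $n$ rows and rank at most three is a sum of at most $3\lceil\log_2n\rceil+5$ block-rank-one matrices.*

The underlying fact is that separated parts of a convex boundary give blocks of bounded nonnegative rank. This idea appears in Shitov's work on polygons and in Kwan, Sauermann, and Zhao [17].

**Step 3. Show that distances between points and rays require many such matrices.** Identify $\mathbb R^2$ with the span of $o_r$ and $o_n$. Put

$$
Q=[2,3]\times[0,1],\qquad\mathcal A=[0,1]\times[-5,5]^2,\qquad\mathcal B=Q\times I .
$$

For a point $(\tau,y)\in\mathcal A$ and a ray $(b,\theta)\in\mathcal B$, define

$$
\rho=|y-b-\tau\omega(\theta)|.
$$

**Lemma 4.** *Partition $\mathcal A$ and $\mathcal B$ into finitely many boxes. Let $M$ be a nonnegative matrix indexed by these boxes, viewed as a function on $\mathcal A\times\mathcal B$. Suppose $|\sqrt M-\rho|\le\sigma$ everywhere, with $0<\sigma\le1/5$. Then every expression of $M$ as a sum of block-rank-one matrices has at least $c\sigma^{-1/2}$ terms.*

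The proof compares incident pairs with nearly incident pairs, in the manner of Razborov's corruption method [18, 11]. It uses the Fourier slice identity from tomography. It also uses the fact that block-diagonal zero–one matrices obey the same operator bounds as single rectangles; see [19].

### B. Application to a Chief Orbit of Arbitrary Eccentricity

Let $\widehat K$ have size $m$ and accuracy $\varepsilon=\delta^4$, with $\delta$ small. For $(b,\theta)\in\mathcal B$, let $p=p_{\lambda(b,\theta)}$ be the primer with

$$
p(0)=\frac{o_t+\delta b}{|o_t+\delta b|},\qquad\dot p(0)=\omega-(\omega\cdot p(0))\,p(0).
$$

These initial conditions are within $O(\delta)$ of those of $p_\theta$, so $p\in\mathcal U$. Moreover,

$$
\mathcal E(p)=\delta\,(b_r-\sqrt\kappa\,\omega\cdot b)+O(\delta^2)>0,
$$

because $b_r\ge2$ and, since $\omega_r<0$, also $\omega\cdot b\le1$.

By construction, $f(0)=f'(0)=0$. Equation (5) gives

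$$
f''(0)=2(\omega\cdot p(0))^2-6(o_r\cdot p(0))^2=O(\delta^2).
$$

Also $f'''(0)=O(\delta)$, since $f_\theta'''(0)=0$. Taylor's theorem and Lemma 1 now give

$$
f(t)\ge\frac{c_*}{24}t^4-C(\delta^2t^2+\delta|t|^3)\ge-C'\delta^4\qquad(|t|\le t_*).
$$

The second part of Lemma 1 extends this lower bound to all of $T$. Together with Taylor's theorem on $[0,\delta]$, this yields

$$
h(\lambda(b,\theta))\le H:=1+C'\delta^4,\qquad f(\delta\tau)=O(\delta^4)\quad(0\le\tau\le1).\tag{11}
$$

For $(\tau,y)\in\mathcal A$, consider a single unit burn just after apogee:

$$
u=\frac{o_t+\delta y}{|o_t+\delta y|},\qquad x(\tau,y)=B(\delta\tau)u\in K .
$$

The expansions $u=o_t+\delta y+O(\delta^2)$ and $p(\delta\tau)=o_t+\delta(b+\tau\omega)+O(\delta^2)$ give

$$
|u-p(\delta\tau)|=\delta\rho+O(\delta^2).\tag{12}
$$

Partition $\mathcal A$ and $\mathcal B$ into boxes of diameter at most $\delta$, using $n=O(\delta^{-3})$ boxes for $\mathcal A$. Choose one representative in each box, and form the matrix

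$$
M=\frac2{\delta^2}\Big[(1+\delta^4)H-\lambda(b,\theta)\cdot x(\tau,y)\Big].
$$

By (11), each column comes from an affine function that is nonnegative on $(1+\varepsilon)K\supset\widehat K$. Lemmas 2 and 3 therefore express $M$ as a sum of $O((m+1)\log(1/\delta))$ block-rank-one matrices.

On the other hand, $2(1-u\cdot p)=|u-p|^2+f$. By (11),

$$
M=\delta^{-2}|u-p(\delta\tau)|^2+O(\delta^2).
$$

Take square roots, apply (12), and use that $\rho$ is Lipschitz. This gives $|\sqrt M-\rho|\le C\delta$ on all of $\mathcal A\times\mathcal B$. Lemma 4 then gives

$$
(m+1)\log(1/\delta)\ge c\,\delta^{-1/2}.
$$

Since $\delta=\varepsilon^{1/4}$, this is the lower bound of Theorem 2.

The same bound holds for planar models of the dual feasible set $\{h\le1\}$. In that case Lemma 2 is applied to the points $\lambda(b,\theta)/H$ and the functions $\mu\mapsto1+\varepsilon-\mu\cdot x(\tau,y)$, which produce a multiple of $M^{\mathsf T}$.

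### C. Upper Bound from a Time Grid

The upper bound comes from the standard grid formulation [3]. Let $r_p=(1-e)/(1+e)$ and $0<\varepsilon\le1$. Take $N=O(\varepsilon^{-1/2})$ nodes in $T$, including both endpoints, with spacing at most $\Delta=\sqrt{2\varepsilon r_p^3}$. Let $K_\Delta\subset K$ be the set reachable with unit cost by burns at the nodes.

Suppose $h(\lambda)=1$, with the maximum attained at $t^*$. If $t^*$ is an endpoint, it is a node. Otherwise $g(t)=p_\lambda(t^*)\cdot p_\lambda(t)$ satisfies $g(t^*)=1$, $g'(t^*)=0$, and $|g''|\le2/r_p^3$ on $T$. At the nearest node,

$$
|p_\lambda|\ge g\ge1-\frac{\Delta^2}{4r_p^3}=1-\frac\varepsilon2\ge\frac1{1+\varepsilon}.
$$

Comparing support functions shows that $(1+\varepsilon)K_\Delta$ has accuracy $\varepsilon$. Each burn norm needs two three-dimensional cones, and the budget needs one more. The size is $2N+1$, which completes the proof of Theorem 2. ∎

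## VII. Validation

Two examples can be checked by hand. Neither is used in the proofs.

### A. Test 1: The Three Standard Planes

Let $x=B(0)(o_t+o_n)/\sqrt2$, the effect of a classical combined burn. The primer $(0,\kappa/k,\kappa\cos\psi/k)/\sqrt2$ has norm at most one and shows that $J(x)=1$.

The primers $(0,\kappa/k,0)$ and $(0,0,\kappa\cos\psi/k)$ show that the in-plane and out-of-plane parts of $x$ each cost $1/\sqrt2$. The decoupled planes of [1] thus give $J_\pi(x)=1/\sqrt2$, whereas separate in-plane and normal burns cost at least $\sqrt2$. Neither the maximum nor the sum of the decoupled costs equals (1).

### B. Test 2: The Primer Identity

Take $e=1/2$ and $A=1/10$. At $\psi=\pi/2$, Eq. (8) gives $p=(0.1,\ 0.35,\ \sqrt{0.2975})$, and both sides of (9) equal $0.57$. At $\psi=\pi$, it gives $p=(0,1/15,0)$, and both sides equal $224/225$.

For $e=0$ and $A=1/2$, outside the range used above, the right side of (9) vanishes identically. This recovers the classical singular primer of a circular orbit [13].

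## VIII. Conclusion

For linearized Keplerian motion over an admissible window, no change of coordinates and no finite list of planes makes the dominant-plane estimate exact for all six-dimensional targets. Its worst-case error is at least of order $m^{-2/3}$, whereas a time grid with $m$ cones achieves $O(m^{-2})$. Coupling the planes still leaves an error that decays at most polynomially in $m$.

The bounds are asymptotic and their constants have not been estimated, so small models may still be adequate at engineering tolerances. They do not apply to solvers that construct hyperplanes or maneuver times after seeing the target, or to larger semidefinite constraints. The in-plane problem alone and perturbed dynamics are not covered. The exact growth exponent of $m(\varepsilon)$, between $1/8$ and $1/2$, remains open.

## Appendix A: Proof of the Primer Identity

Put $w=1-\cos\psi$, $g=k+\kappa=2\kappa+ew$, and $d=e+2\kappa A$. Then

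$$
kp_t=\kappa-Awg,\qquad k^2-\kappa^2=ewg,\qquad A^2k^2+D^2=\kappa d+A^2ewg .
$$

Using $\sin^2\psi=w(2-w)$,

$$
\begin{aligned}
k^2(1-|p|^2)&=k^2-(\kappa-Awg)^2-w(2-w)(\kappa d+A^2ewg)\\
&=wd\,[g-(2-w)\kappa]-A^2w^2g\,[g+e(2-w)].
\end{aligned}
$$

Since $\kappa+e=1$, the two brackets equal $w$ and $2$, respectively. This gives (9). ∎

## Appendix B: Proofs of the Matrix Decompositions

*Proof of Lemma 2.* Choose a witness $z_i$ in (3) for each $x_i$. Replace $C_j$ by the polyhedral subcone $C_j'$ generated by the vectors $L_j(x_i,z_i)$. The new constraints define a nonempty polyhedron whose projection lies in $\widehat K$. By the affine Farkas lemma,

$$
\ell_l(x)=c_l+\eta_{0l}\cdot L_0(x,z)+\sum_{j=1}^m\eta_{jl}\cdot L_j(x,z),
$$

where $c_l\ge0$ and, for $j\ge1$, the functional $\eta_{jl}$ is nonnegative on $C_j'$. Evaluate this at $(x_i,z_i)$. The $L_0$ term vanishes, and every other term gives a nonnegative matrix of rank at most three. ∎

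*Proof of Lemma 3.* A nonnegative matrix of rank at most two is a sum of two nonnegative matrices of rank at most one, because at most two of its rows generate the cone of all its rows.

For rank three, write the entries as $Y_l(X_i)$. The vectors $X_i$ span $\mathbb R^3$, and the functionals $Y_l$ span its dual. The cone generated by the $X_i$ is then pointed and full-dimensional. Choose coordinates $(z_0,z_1,z_2)$ so that $z_0\ge0$ defines a facet of this cone and $(0,0,1)$ lies in that facet. Then $Y_l(0,0,1)\ge0$ for every $l$.

The rows with $z_0(X_i)=0$ form a submatrix of rank at most two. So do the remaining entries of the columns with $Y_l(0,0,1)=0$. Together these account for four terms. After positive scaling of rows and columns, all other entries have the form

$$
y_i-\ell_l(x_i)\ge0,
$$

for points $(x_i,y_i)\in\mathbb R^2$ and affine functions $\ell_l$ of slope $a_l$.

Order the rows by $x_i$, and split them into a left half and a right half at an abscissa $z$. Let $\ell_*$ be a line that is highest at $z$, and let $a_*$ be its slope. Call a column *steep* if $a_l\ge a_*$ and *shallow* otherwise. On the blocks (left, steep) and (right, shallow),

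$$
y_i-\ell_l(x_i)=[y_i-\ell_*(x_i)]+[\ell_*(z)-\ell_l(z)]+|z-x_i|\,|a_l-a_*|.
$$

Each of the three terms is nonnegative and has rank at most one.

Repeat the construction on the blocks (left, shallow) and (right, steep). The blocks resolved at any one depth have pairwise disjoint row sets and pairwise disjoint column sets. Each depth therefore contributes three block-rank-one matrices. After $\lceil\log_2n\rceil$ depths, every remaining block has at most one row, and these blocks form one further block-rank-one matrix. ∎

## Appendix C: Proof of the Point–Ray Bound

This appendix proves Lemma 4. For $s\in[0,1]$ and a bounded measurable function $\phi$ supported in $\mathcal A$, define

$$
R_s\phi(b,\theta)=\int_0^1\phi\big(\tau,\ b+\tau\omega(\theta)+s\omega'(\theta)\big)\,d\tau,\qquad(b,\theta)\in\mathbb R^2\times I .
$$

**Smoothing.** The Fourier transform of $R_s\phi$ in $b$ is $e^{is\xi\cdot\omega'}\hat\phi(-\xi\cdot\omega,\xi)$. Plancherel's theorem and the inequality $|e^{ia}-1|^2\le2|a|$ give

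$$
\|R_s\phi-R_0\phi\|_2^2\le\frac{2s}{(2\pi)^2}\int_{\mathbb R^2}\int_I|\xi\cdot\omega'|\,|\hat\phi(-\xi\cdot\omega,\xi)|^2\,d\theta\,d\xi\le8\pi s\,\|\phi\|_2^2.\tag{13}
$$

The last step substitutes $\zeta=-\xi\cdot\omega(\theta)$. For $\xi\ne0$, this map is at most two-to-one and has Jacobian $|\xi\cdot\omega'|$.

**Block indicators.** Say that a pair in $\mathcal A\times\mathcal B$ is at *level $s$* if $y=b+\tau\omega+s\omega'$. Such a pair has $\rho=s$. For $b\in Q$ and $\tau,s\in[0,1]$, this $y$ always lies in $[-5,5]^2$. Let $\mathbb E_s$ denote the average over level $s$, with $(\tau,b,\theta)$ uniform on $[0,1]\times Q\times I$.

Let $Z$ be the indicator of $\bigcup_a\mathcal A_a\times\mathcal B_a$, where the sets $\mathcal A_a$ are disjoint and the sets $\mathcal B_a$ are disjoint. Apply (13) to the indicator of each $\mathcal A_a$. Two uses of the Cauchy–Schwarz inequality give

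$$
|\mathbb E_sZ-\mathbb E_0Z|\le\frac{\sqrt{8\pi s}}{|I|}\sum_a\sqrt{|\mathcal A_a|\,|\mathcal B_a|}\le C_0\sqrt s,\qquad C_0=\sqrt{800\pi/|I|}.\tag{14}
$$

**Weights.** Take $s=5\sigma$. By hypothesis, $M\le\sigma^2$ at level $0$, and $16\sigma^2\le M\le36\sigma^2$ at level $s$.

Suppose that $M$ is a sum of $q$ block-rank-one matrices, and let $W$ be one of them. Round its positive row and column weights down to powers of two. The result $\widetilde W$ satisfies $\widetilde W\le W\le4\widetilde W$. Write

$$
\widetilde W=\sum_{j\in\mathbb Z}2^jZ_j,
$$

where $Z_j$ indicates the entries equal to $2^j$.

Each $Z_j$ is a block indicator. Indeed, give a row of weight $2^a$ the label $(\alpha_i,a)$, and give a column of weight $2^{a'}$ the label $(\alpha'_l,j-a')$. Then $Z_j=1$ exactly where these labels agree.

Since $W\le M$, the indicator $Z_j$ vanishes at level $s$ whenever $2^j>36\sigma^2$. By (14) and a geometric sum,

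$$
\mathbb E_sW\le4\sum_{2^j\le36\sigma^2}2^j\big(\mathbb E_0Z_j+C_0\sqrt s\big)\le4\,\mathbb E_0W+288\,C_0\,\sigma^2\sqrt s .
$$

Summing over the $q$ matrices gives

$$
16\sigma^2\le4\sigma^2+288\,q\,C_0\,\sigma^2\sqrt{5\sigma}.
$$

Hence $q\ge1/(24C_0\sqrt{5\sigma})$. ∎
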